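# Optimal Berry–Esseen bounds of internal estimator for nonparametric regression with φ-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normal approximation of the internal regression estimator at an interior point of the support of a known design density. The data are φ-mixing, and the responses have $2+\delta$ conditional moments, $0<\delta\le1$. We keep the moment and density conditions of Li, Li and Chen but assume no mixing rate. If $h\to0$ and $nh^d\to\infty$, the estimator, standardized by its mean and variance, is within Kolmogorov distance $O((nh^d)^{-\delta/2}+\max_{k\le n}(k/n)^\gamma\varphi(k))$ of the normal law for every $0<\gamma<\delta/2$. For $\delta=1$, examples attain this order along a subsequence. For $h\asymp n^{-\beta}$, the condition $\varphi(n)=O(n^{-a})$ guarantees the independent-data rate $(nh^d)^{-\delta/2}$ if and only if $a\ge\delta(1-\beta d)/2$.

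**MSC:** 62G08; 62G20; 60F05

**Keywords:** Berry–Esseen bound; Nonparametric regression; Internal estimator; φ-mixing

## 1 Introduction

Let the observations $(X_i,Y_i)\in R^d\times R$ follow the regression model
$$Y_i=m(X_i)+U_i,\qquad E(U_i|X_i)=0,\qquad i\ge1 .$$
Given a kernel $K$ and bandwidths $h=h_n$, write $K_h(u)=h^{-d}K(u/h)$. When the density $f$ of the $X_i$ is known, $m(x)$ can be estimated by the internal estimator
$$\widehat m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{f(X_i)}. \tag{1.1}$$

This estimator goes back to Mack and Müller [1], and Jones et al. [2] compared it with other kernel estimators. Linton and Jacho-Chávez [3] treated a version with estimated density. Shen and Xie [4] proved strong consistency for dependent data. Li, Li and Chen [5] proved that
$$\sqrt{nh^d}\,[\widehat m_n(x)-m(x)]\xrightarrow{\mathscr D}N(0,\sigma^2(x)),\qquad \sigma^2(x)=\frac{E(Y_1^2|X_1=x)}{f(x)}\int K^2(u)\,du, \tag{1.2}$$
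for independent data and for φ-mixing data with $\sum\varphi^{1/2}(n)<\infty$. Their theorems give no rate of convergence.

Less mixing is known to suffice for qualitative limit theorems. Bradley [6] treated kernel density estimators under a logarithmic ρ-mixing rate. Utev [7] proved a Lindeberg theorem for φ-mixing arrays with no mixing rate.

Error bounds have required much more. For ordinary sums, Rio [8] obtained the optimal Kolmogorov rate $n^{-1/2}$ for bounded stationary sequences with $\sum n\varphi(n)<\infty$. With third moments, Williams and Hafouta [9] obtained $n^{-1/2+\epsilon}$ under sufficiently fast polynomial mixing, and $n^{-1/2}\log^2n$ under exponential mixing. Dedecker et al. [10] reached $n^{-1/2}$ in a smooth metric under third moments and $\sum\varphi^{1/3}(n)<\infty$. Hafouta and Leppänen [11] reached it in the quadratic Wasserstein metric, where their unbounded case needs ψ-mixing and fourth moments. Jirak [12, 13] found optimal rates for functions of independent innovations under physical dependence conditions. In fixed-design regression with φ-mixing errors, Zhuansun et al. [14] obtained rates close to $n^{-1/4}$.

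We remove the mixing rate from the assumptions of [5] and prove a Berry–Esseen bound for the standardized estimator. The bound is the sum of the independent-data rate and a mixing term, with no logarithmic loss in either. It allows unbounded responses and arbitrarily slow mixing. The results, including a matching lower bound, are stated in Sect. 3.

For a finite or infinite sequence, let $\mathcal F_a^b$ be the σ-field generated by the terms with indices in $[a,b]$, and put
$$\varphi(k)=\sup_{j\ge1}\ \sup\{|P(B|A)-P(B)|:\ A\in\mathcal F_1^j,\ P(A)>0,\ B\in\mathcal F_{j+k}^\infty\}.$$
The sequence is φ-mixing if $\varphi(k)\to0$.

As to notation, $\|u\|$ is the maximum norm on $R^d$ and $\|\cdot\|_q$ is the $L^q$ norm. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. An interval of indices is a set of consecutive integers, and a *dyadic* number is one of $1,2,4,\dots$. The standard normal variable $\mathcal N$, with distribution function $\Phi$, is independent of everything else. We write $U^\circ$ for an independent copy of $U$, and
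$$\Delta(U,V)=\sup_z|P(U\le z)-P(V\le z)|.$$

## 2 Some assumptions

Fix $0<\delta\le1$ and put $p=2+\delta$.

**Assumption 2.1** The kernel $K$ is bounded and integrable, and $\int K^2>0$. The bandwidths satisfy $h\to0$ and $nh^d\to\infty$.

**Assumption 2.2** The sequence $\{(X_i,Y_i)\}$ is φ-mixing, and the joint law of its $i$th and $(i+j)$th terms does not depend on $i$. The density $f$ has compact support $S_f$, with $\inf_{S_f}f>0$. Moreover,
$$\sup_{u\in S_f}E(|Y_1|^{p}\,|\,X_1=u)f(u)<\infty, \tag{2.1}$$
$$\sup_{j\ge1}\ \sup_{u,v\in S_f}E(|Y_1Y_{j+1}|\,|\,X_1=u,X_{j+1}=v)f_j(u,v)<\infty, \tag{2.2}$$
where $f_j$ is the density of $(X_1,X_{j+1})$. The point $x$ is interior to $S_f$, and $u\mapsto E(Y_1^2|X_1=u)/f(u)$ is positive and continuous at $x$.

**Assumption 2.3** The kernel is symmetric, $\int K=1$ and $\int\|u\|^2|K(u)|\,du<\infty$. The function $m$ has bounded second derivatives near $x$.

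*Remark 2.1* Conditions (2.1) and (2.2) are (2.3) and (2.4) of [5]. The summability of $\varphi^{1/2}(n)$ required there is dropped. Independent data are a special case. We take $x$ interior because the formula for $\sigma^2(x)$ changes at the boundary. Assumption 2.3 concerns the bias and is used only in Corollary 3.2.

## 3 Berry–Esseen bounds of internal estimator $\widehat m_n(x)$ with dependent data

Put
$$\Delta_n=\Delta\Big(\frac{\widehat m_n(x)-E\widehat m_n(x)}{\sqrt{\operatorname{Var}\widehat m_n(x)}},\ \mathcal N\Big),\qquad \varphi_\gamma(n)=\max_{1\le k\le n}(k/n)^\gamma\varphi(k).$$
For $\gamma>0$, every φ-mixing sequence has $\varphi_\gamma(n)\to0$. If $\varphi(n)\le a_n$ and $n^\gamma a_n$ is nondecreasing, then $\varphi_\gamma(n)\le a_n$.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $0<\gamma<\delta/2$. Then, for all large $n$,*
$$\Delta_n\le C\big[(nh^d)^{-\delta/2}+\varphi_\gamma(n)\big]. \tag{3.1}$$
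*If $\varphi(n)=O(n^{-a})$ for some $a>\delta/2$, the second term can be omitted.*

**Theorem 3.2** *Let $K$ be the indicator of $[-1/2,1/2]^d$, and let $x=0$, $h\to0$ and $nh^d\to\infty$. Let $a_n\in(0,1]$ decrease to zero, with $n^\gamma a_n$ nondecreasing for some $0<\gamma<1/2$. There is a strictly stationary, pairwise independent sequence $\{(X_i,Y_i)\}$ satisfying Assumption 2.2 with $\delta=1$, such that $|Y_i|=1$, $m\equiv0$, $\varphi(n)\le a_n$ for all $n$, and*
$$\limsup_{n\to\infty}\frac{\Delta_n}{(nh^d)^{-1/2}+a_n}>0. \tag{3.2}$$

**Corollary 3.1** *Let $h\asymp n^{-\beta}$ with $0<\beta<1/d$, and let $a>0$. The bound $\Delta_n=O((nh^d)^{-\delta/2})$ holds for all kernels and data satisfying Assumptions 2.1, 2.2 and $\varphi(n)=O(n^{-a})$ if and only if $a\ge\delta(1-\beta d)/2$.*

**Corollary 3.2** *Let Assumptions 2.1–2.3 hold.*

(i) *If $h\asymp n^{-\beta}$ with $1/(d+4)<\beta<1/d$, then $[\widehat m_n(x)-m(x)]/\sqrt{\operatorname{Var}\widehat m_n(x)}\xrightarrow{\mathscr D}N(0,1)$.*

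(ii) *If $\sum\varphi^{1/2}(n)/n<\infty$, then $v_n:=nh^d\operatorname{Var}\widehat m_n(x)\to\sigma^2(x)$, and for large $n$*
$$\Delta\big(\sqrt{nh^d}\,[\widehat m_n(x)-m(x)],\ \sigma(x)\mathcal N\big)\le\Delta_n+C\sqrt{nh^{d+4}}+C|v_n-\sigma^2(x)|.$$
*In particular, (1.2) then holds if $nh^{d+4}\to0$.*

Theorem 3.1 rests on the following bound for sums, which needs no stationarity.

**Theorem 3.3** *Let $\xi_1,\dots,\xi_N$ be centered random variables with φ-mixing coefficients $\phi(k)$, and write $S_I=\sum_{i\in I}\xi_i$ and $S_j=S_{[1,j]}$. Suppose that, for some $M\ge1$ and $\kappa>0$,*
$$\|\xi_i\|_p\le M,\qquad M^{-1}|I|\le ES_I^2\le M|I|,\qquad \phi(k)\le Mk^{-\delta/2}\min(k,N/k)^{-\kappa} \tag{3.3}$$
*for all $1\le i,k\le N$ and all intervals $I\subset[1,N]$. Then $\Delta(S_N/\|S_N\|_2,\mathcal N)\le CN^{-\delta/2}$, where $C$ depends only on $\delta,\kappa,M$.*

*Remark 3.1* Take $d=\delta=1$ and $h\asymp n^{-1/5}$. The independent-data rate $\Delta_n=O(n^{-2/5})$ holds when $\varphi(n)=O(n^{-2/5})$, and no smaller mixing exponent suffices. The condition of [5] forces $\varphi(n)=o(n^{-2})$.

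## 4 Conclusion

Theorem 3.1 gives a rate of normal approximation for every φ-mixing rate, with the moments assumed in [5]. Corollary 3.2(ii) contains Theorems 3.1 and 3.2 of [5] at interior points. Under three moments, Theorems 3.1 and 3.2 identify $(nh^d)^{-1/2}+a_n$ as the worst-case order for envelopes such as $a_n=n^{-a}$ with $a<1/2$, or $a_n=1/\log(en)$.

For ordinary sums with third moments and $ES_I^2\asymp|I|$, Theorem 3.3 gives the rate $N^{-1/2}$ whenever $\phi(k)=O(k^{-a})$ with $a>1/2$. This removes the boundedness required in [8] and the loss in the rates of [9]. Condition (3.3) also allows $\phi(k)$ to be of the critical order $N^{-\delta/2}$ when $k\asymp N$. That feature yields the exact mixing term in (3.1) and the endpoint in Corollary 3.1.

## 5 Some lemmas and the proofs of main results

For a sequence $(\xi_i)$ with coefficients $\phi$, put $\mathcal F_j=\sigma(\xi_i:i\le j)$ and $S_I^*=\max_J|S_J|$, where $J$ runs over the subintervals of $I$. We use two standard facts (see [15]).

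First, if $F$ is a bounded function of $(\xi_i)_{i\ge j+k}$, then
$$|E(F|\mathcal F_j)-EF|\le\phi(k)(\sup F-\inf F)\quad\text{a.s.} \tag{5.1}$$
With regular conditional laws this holds for all $F$ simultaneously. Hence $F$ may contain $\mathcal F_j$-measurable parameters, held fixed in both expectations.

Second, an $\mathcal F_j$-measurable variable and a function of $(\xi_i)_{i\ge j+k}$ have correlation at most $2\phi^{1/2}(k)$ in absolute value.

The first lemma is a version of an inequality of Peligrad [16].

**Lemma 5.1** *Let $q\ge1$, $\xi_1,\dots,\xi_n\in L^q$ and $\phi(r)\le\beta:=2^{-q-2}$. Then $\|S^*_{[1,n]}\|_q\le16\|T\|_q$, where $T=\beta^{-1}\max_J\|S_J\|_1+r\max_i|\xi_i|$.*

*Proof* Let $\hat S=\max_i|S_i|$ and $y>0$. Condition on $i$ being the first index with $|S_i|>y$. With conditional probability at least $1-2\beta$ we have $|S_{[i+r,n]}|\le\beta^{-1}\max_J\|S_J\|_1$, and then $y-T<|S_n|\le y+T$. Hence
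$$P(|S_n|-T>y)\le2\beta P(\hat S>y),\qquad P(\hat S>y)\le2P(|S_n|+T>y).$$
Integration gives $\|(|S_n|-T)_+\|_q\le\frac12\||S_n|+T\|_q$. Thus $\|S_n\|_q\le3\|T\|_q$ and $\|\hat S\|_q\le8\|T\|_q$. Finally, $S^*_{[1,n]}\le2\hat S$. □

Write $[g]=\sup_{y\ne z}|g(y)-g(z)|/|y-z|^\delta$. Following Zolotarev [17], we use the class $\Lambda$ of $C^2$ functions with $g(0)=g'(0)=g''(0)=0$ and $[g'']\le1$. Put $\|\nu\|_\Lambda=\sup_{g\in\Lambda}|\int g\,d\nu|$. Such suprema can be taken over countable subclasses, so no measurability problem arises.

**Lemma 5.2** *Let $\nu$ be a difference of two laws with finite $p$th moments, with $|\nu|(R)\le2a$. Put $T_s=a^{1-s/p}\|\nu\|_\Lambda^{s/p}$. Then, for $u\in C^1$ with $[u']<\infty$,*
$$\Big|\int u\,d\nu\Big|\le C\big(|u'(0)|T_1+[u']T_{p-1}\big),\qquad \Big|\int y^2\,d\nu(y)\Big|\le CT_2 .$$

*Proof* It suffices to prove $|\int u\,d\nu|\le CT_s$ in three cases: $u(y)=y$ with $s=1$; $u(y)=y^2$ with $s=2$; and $u(0)=u'(0)=0$, $[u']\le1$ with $s=p-1$.

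Let $\psi$ be a smooth even density of compact support. Let $\chi$ be smooth, compactly supported and equal to 1 near 0. In each case $u-u*\psi$, $(u*\psi)''$ and $(u*\psi)'''$ are bounded by $C$. So are $u*\psi$ and $(u*\psi)'$ on the support of $\chi$. Hence $u_1=(1-\chi)(u*\psi)$ lies in $C\Lambda$, and $|u-u_1|\le C$.

Each case is invariant under $u\mapsto t^{-s}u(t\,\cdot)$. Therefore $|\int u\,d\nu|\le C(at^s+\|\nu\|_\Lambda t^{s-p})$ for all $t>0$. Minimize over $t$. □

In Lemmas 5.3–5.6 the hypotheses of Theorem 3.3 are in force. Constants depend only on $\delta,\kappa,M$ and the auxiliary exponents $q,\eta$. Decreasing $\kappa$, we assume $\kappa\le\delta/10$. Put
$$\varepsilon=N^{-\delta/2},\qquad\varrho(k)=\min(k,N/k).$$
For each $s>0$, the sum of $\varrho(k)^{-s}$ over dyadic $k\le N$ is bounded uniformly in $N$.

**Lemma 5.3** *Let $q\ge p$, $|I|\le k$ and $\mu,w>0$. Then $\|S_I^*\|_p\le C\sqrt k$, and the following inequality of Fuk–Nagaev type holds:*
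$$P(S_I^*>\mu)\le C\big(k\mu^{-p}+(\sqrt k/\mu)^q\big). \tag{5.2}$$
*If $k\le j$ and $A\in\sigma(\xi_i:i>j)$, then*
$$P\big(A,\ |S_{(j-k,j]}|>w\sqrt k\big)\le C\big(k^{-\delta/2}w^{-p}+w^{-q}\big)\big(P(A)+k^{-\delta/2}\big). \tag{5.3}$$

*Proof* The moment bound follows from Lemma 5.1.

For (5.2) we may assume $\mu\ge\sqrt k$. Put $\xi_i'=\xi_i1(|\xi_i|\le\mu)$. The two sequences agree on $I$ outside an event of probability at most $Ck\mu^{-p}$. Sums of the $\xi_i'$ over subintervals of $I$ have $L^1$ norm at most $C\sqrt k+Ck\mu^{1-p}\le C\sqrt k$. Also $E\max_I|\xi_i'|^q\le Ck\mu^{q-p}$. Now apply Lemma 5.1 and Markov's inequality.

For (5.3), split $(j-k,j]$ into its intersections with $(j+1-2\ell,j+1-\ell]$, for dyadic $\ell\le k$. On the event in (5.3), the sum over some piece exceeds $cw\sqrt k(\ell/k)^{1/8}$ in absolute value. By (5.2), for a given $\ell$ this has probability at most $C(\ell/k)^{5/8}(k^{-\delta/2}w^{-p}+w^{-q})$. The conditional probability of $A$ is then at most
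$$P(A)+\phi(\ell)\le C(k/\ell)^{1/2}\big(P(A)+k^{-\delta/2}\big).$$
Sum over $\ell$. □

**Lemma 5.4** *For every interval $I$, every $g\in C^2$ with $[g'']\le1$, and all $t,\ell\ge1$ with $t+\ell\le N$,*
$$|Eg(S_I)-Eg(\|S_I\|_2\mathcal N)|\le C|I|, \tag{5.4}$$
$$|\operatorname{Cov}(S_t,S_{(t,t+\ell]})|\le CN\varepsilon(\ell/N)^{1/p}. \tag{5.5}$$

*Proof* For $0\le j<\min I$, let $\nu_{I,j}$ be the conditional law of $S_I$ given $\mathcal F_j$ minus the law of $S_I$. Call $\min I-j$ the gap. Put
$$Z=\max_{I,j}\frac{E\|\nu_{I,j}\|_\Lambda}{|I|}<\infty,\qquad\Theta=(1+Z)^{\max(2/p,\,1-1/p)},\qquad v(\ell)=\varrho(\ell)^{-\kappa\delta/p}.$$
We shall show that $Z\le C\Theta$. Since the exponent in $\Theta$ is less than 1, this gives $Z\le C$.

Suppose $|I|\le\ell\le N$ and the gap is at least $k$, where $k\le\ell$. Lemma 5.2 applies to $\nu_{I,j}$ with $a=\phi(k)$, and
$$\phi(k)\le M\ell^{-\delta/2}(\ell/k)^{3/5}\varrho(\ell)^{-\kappa}.$$
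For $s\in\{1,p-1,2\}$ we have $\delta/p\le1-s/p\le2/3$. Hence
$$\|T_s\|_{p/s}\le\phi(k)^{1-s/p}(Z\ell)^{s/p}\le C\Theta\,\ell^{(s-\delta)/2}(\ell/k)^{2/5}v(\ell). \tag{5.6}$$

First, we separate adjacent sums. Let $A=S_{(a,t]}$ and $B=S_J$, where $J$ starts at $t+1$ and both intervals have length at most $\ell\le N$. For $g$ with $[g'']\le1$ and $|g''(0)|\le b$, put
$$G(y,z)=g(y+z)-g(y)-g(z)+g(0),\qquad\bar G(y)=EG(y,B).$$
We claim that, for $j\le a$,
$$E\sup_g\big|E\big(G(A,B)-\bar G(A)\,|\,\mathcal F_j\big)\big|\le C\Theta\,(\ell+b\ell^{1-\delta/2})v(\ell). \tag{5.7}$$

Let $A_k=S_{(a,t+1-k]}$, which is zero for $k>t-a$, and let $D_k=A_k-A_{2k}$. Then $G(A,\cdot)=\sum_ku_k$ over dyadic $k\le t-a$, where $u_k=G(A_k,\cdot)-G(A_{2k},\cdot)$. Since $u_k'(z)=\int_{A_{2k}}^{A_k}g''(y+z)\,dy$,
$$[u_k']\le|D_k|,\qquad|u_k'(0)|\le|D_k|(b+|A_k|^\delta+|A_{2k}|^\delta).$$
Given $\mathcal F_{t+1-k}\supset\mathcal F_j$, the $k$th term of $G(A,B)-\bar G(A)$ has conditional mean $\int u_k\,d\nu_{J,t+1-k}$. Lemma 5.2 bounds this mean uniformly in $g$. By Hölder's inequality, with $1/p+\delta/p+1/p=1$, and by (5.6), the bound has expectation at most
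$$C\Theta\sqrt k\,\big(\ell^{1/2}+b\ell^{(1-\delta)/2}\big)(\ell/k)^{2/5}v(\ell).$$
Summing over $k$ proves (5.7).

Second, for dyadic $\ell\le N$ let $z(\ell)$ be the maximum of $E\|\nu_{I,j}\|_\Lambda$ over $|I|\le\ell$ and gaps at least $\ell$. Split an interval counted in $z(2\ell)$ into consecutive parts $I_1,I_2$ of length at most $\ell$, with sums $A,B$. For $g\in\Lambda$,
$$g(A+B)=g(A)+g(B)+\bar G(A)+\{G(A,B)-\bar G(A)\}.$$
Here $|\bar G'(0)|\le E|B|^{1+\delta}$ and $[\bar G']\le E|B|$. Apply Lemma 5.2 and (5.6), with $k=\ell$, to $\int\bar G\,d\nu_{I_1,j}$, and apply (5.7) to the last term. This gives
$$z(2\ell)\le2z(\ell)+C\Theta\ell v(\ell).$$
Since $z(1)\le C$ and $\sum v(\ell)\le C$, we obtain $z(\ell)\le C\Theta\ell$.

Third, consider any interval $I$ starting at $a+1$, any $j\le a$, and $g\in\Lambda$. For $2^i\le|I|$, let $B_i$ be the sum over $I\cap[a+2^i,a+2^{i+1})$, and put $P_i=\sum_{l<i}B_l$. Let $g_i(y)=Eg(y+\sum_{l\ge i}B_l^\circ)$, where the copies are mutually independent. Then
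$$[g_i'']\le1,\qquad|g_i''(0)|\le C|I|^{\delta/2},\qquad|g_i'(0)|\le C|I|^{(1+\delta)/2}.$$
With $G_i,\bar G_i$ formed from $g_{i+1}$ and $B_i$, telescoping gives
$$g(S_I)-g_0(0)=\sum_i\{G_i(P_i,B_i)-\bar G_i(P_i)\}+\sum_i\{g_{i+1}(B_i)-Eg_{i+1}(B_i)\}.$$
Put $\ell=2^i$. We use (5.7) in the first sum. In the second sum the gap is at least $\ell$, and $g_{i+1}$ is a quadratic polynomial plus a member of $\Lambda$. Lemma 5.2 and (5.6) handle the polynomial, and $z(\ell)$ handles the rest. Therefore
$$E\sup_{g\in\Lambda}|E(g(S_I)|\mathcal F_j)-g_0(0)|\le C\Theta\sum_{\ell\le|I|\text{ dyadic}}\big(\ell+|I|v(\ell)\big)\le C\Theta|I|.$$
As $E\|\nu_{I,j}\|_\Lambda$ is at most twice the left side, $Z\le C\Theta$. Thus $Z\le C$ and $\Theta\le C$.

Fourth, let $\zeta(\ell)$ be the supremum of the left side of (5.4) over $g$ and $|I|\le\ell$. Quadratic polynomials contribute nothing, so we may take $g\in\Lambda$, and $\zeta(1)\le C$. For adjacent sums $A,B$ of at most $\ell$ terms each, (5.7) gives
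$$|Eg(A+B)-Eg(A+B^\circ)|\le C\ell v(\ell).$$
Replacing $A$ and $B^\circ$ by independent normal variables costs at most $2\zeta(\ell)$. Changing the variance of their sum to $E(A+B)^2$ costs at most $C\ell^{\delta/2}|EAB|$. This is at most $C\ell v(\ell)$, by (5.7) for $g(y)=\ell^{\delta/2}y^2/2$. Hence $\zeta(2\ell)\le2\zeta(\ell)+C\ell v(\ell)$, and (5.4) follows.

Finally, decompose $S_t=\sum_kD_k$ as in the first step, with $a=0$. Lemma 5.2 and $Z\le C$ bound the covariance in (5.5) by
$$C\sum_k\sqrt k\,\phi(k)^{1-1/p}\ell^{1/p}\le C\ell^{1/p}\sum_kk^{1-\delta/2-1/p}\le CN\varepsilon(\ell/N)^{1/p}.\qquad\square$$

To pass from smooth functions to indicators, we use the inductive method of Bergström [18], as developed for dependent variables by Bolthausen [19] and Rio [8]. Put
$$\Gamma=\max_{j\le N}j^{\delta/2}\Delta(S_j/\|S_j\|_2,\mathcal N)<\infty .$$
Since $\min(1,\mu/\sqrt N)\le\varepsilon\mu^\delta$,
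$$P(|S_j-y|\le\mu)\le C\varepsilon(\mu^\delta+\Gamma),\qquad j\ge N/4,\ y\in R,\ \mu>0. \tag{5.8}$$

**Lemma 5.5** *Let $N\ge256$ and $0<\eta\le\kappa/2$. Put $w_k=\varrho(k)^\eta$ and $\lambda_k=w_k\sqrt k$. Let $k\le N/16$ and $j\ge3N/4$, and let $D\ge0$ be a function of $(\xi_i)_{i>j}$ such that*
$$P(D>\mu)\le Ck\mu^{-p}\qquad\text{for }\mu\ge\lambda_k/4. \tag{5.9}$$
*Then, for every $y$,*
$$P(D>\lambda_k,\ |S_j-y|\le D)\le C\varepsilon\big(w_k^{-1/2}+\Gamma k^{-\delta/2}\big). \tag{5.10}$$
*The same bound holds with $D^\circ$ in place of $D$. Condition (5.9) holds for $D=|S_I|$ whenever $|I|\le k$ and $\varrho(k)\ge k^{\delta/8}$.*

*Proof* The last assertion follows from (5.2) with $q$ large. For $D^\circ$, (5.8) and (5.9) give the bound
$$C\varepsilon E\{(D^\delta+\Gamma)1(D>\lambda_k)\}\le C\varepsilon(w_k^{-2}+\Gamma k^{-\delta/2}).$$

For $D$ itself, put $k_i=2^ik$, $D_i=D+|S_{(j-k_i,j]}|$ and $A_i=\{D>\lambda_k,\ D_i>\lambda_{k_i}\}$. Thus $A_0=\{D>\lambda_k\}$. Considering the first $i$ at which $A_i$ fails, we bound the left side of (5.10) by
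$$\sum_{i=1}^LP\big(A_{i-1},\ |S_{j-k_i}-y|\le\lambda_{k_i}\big)+P\big(A_L,\ |S_{j-k_L}-y|\le D_L\big). \tag{5.11}$$
In each of two cases we choose $L$ so that
$$P(A_i)\le Ck_i^{-\delta/2}w_{k_i}^{-2},\qquad0\le i\le L. \tag{5.12}$$
The event $A_{i-1}$ depends only on indices exceeding $j-k_{i-1}$. By (5.1), (5.8) and (5.12), the $i$th summand in (5.11) is then at most $C\varepsilon(w_{k_i}^{-1}+\Gamma k_i^{-\delta/2})$.

Suppose first that $k\ge\sqrt N/2$. This case will use only $j\ge N/2$, and (5.9) for $\mu\ge\lambda_k/2$. Let $L$ be the largest index with $k_L\le\sqrt{kN}$. For $i\le L$,
$$w_{k_i}\asymp(N/k_i)^\eta\ge(N/k)^{\eta/2},\qquad\text{so}\qquad\sum_{i\le L}w_{k_i}^{-1}\le Cw_k^{-1/2}.$$
We have $P(A_0)\le Ck^{-\delta/2}$ and $k^{-\delta}\le C\varepsilon$. Hence (5.9) and (5.3), with $q$ large, give
$$P(A_i)\le Ck\lambda_{k_i}^{-p}+C\big(k_i^{-\delta/2}w_{k_i}^{-p}+w_{k_i}^{-q}\big)k^{-\delta/2}\le Ck\lambda_{k_i}^{-p}+C\varepsilon w_{k_i}^{-2}.$$
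This proves (5.12). Since $k\lambda_{k_L}^{-p}\le C\varepsilon(k/N)^{1/4}$, it also gives $P(A_L)\le C\varepsilon w_k^{-1/2}$. So (5.10) holds.

Suppose next that $k<\sqrt N/2$. Choose $L$ with $\sqrt N/2\le k_L<\sqrt N$. For $i\le L$ we have $w_{k_i}=k_i^\eta$. By (5.9) and (5.2), $P(D_i>\mu)\le Ck_i\mu^{-p}$ for $\mu\ge\lambda_{k_i}/2$. This gives (5.12). The first case, applied to $(D_L,k_L,j-k_L)$, bounds the last term of (5.11). □

**Lemma 5.6** *Let $\ell$ be dyadic with $16\le\ell\le N/16$. Let $7N/8\le t\le N-\ell$, $B=S_{(t,t+\ell]}$ and $\ell/M\le\tau^2\le M\ell$. Then*
$$\Delta(S_t+B+\tau\mathcal N,\ S_t+B^\circ+\tau\mathcal N)\le C\varepsilon\big(\varrho(\ell)^{-\kappa/64}+\Gamma\ell^{-\kappa/64}\big). \tag{5.13}$$

*Proof* Fix $z$ and put $H(y)=\Phi((z-y)/\tau)$. Let $\lambda=\sqrt\ell\,\varrho(\ell)^{\kappa/32}$, and let $\pi$ be the projection of $R$ onto $[-\lambda,\lambda]$. Write
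$$H(y+b)=H(y+\pi b)+G(y,b).$$
We bound the effect of replacing $B$ by $B^\circ$ in each of the two terms.

*The first term.* Let $O_{j,k}(y)$ be the event that $y$ lies between $S_j$ and $S_{j+k}$. For $j\ge3N/4$ and $k\le N/16$,
$$P(O_{j,k}(y))\le C\varepsilon\big(k^{\delta/2}\varrho(k)^{\kappa/2}+\Gamma\big). \tag{5.14}$$
To see this, take $\eta=\kappa/2$ and $D=|S_{(j,j+k]}|$. The part with $D\le\lambda_k$ is covered by (5.8). If $k\le\sqrt N$, the rest is covered by Lemma 5.5. If $k>\sqrt N$, then (5.2) with $q$ large gives $P(D>\lambda_k)\le C(k/N)^{\delta/2}$.

Define the random function $u(y)=H(y+\pi B)-EH(y+\pi B)$. We must bound $Eu(S_t)$. Put
$$e(y)=\sup_{|b|\le\lambda}\big(|H'(y+b)|+\tau|H''(y+b)|\big),\qquad\text{so that}\qquad\int e(y)\,dy\le C\varrho(\ell)^{\kappa/32}.$$
Let $r$ be the dyadic number in $[\ell^{1/4},2\ell^{1/4})$. Then
$$u(S_t)=u(S_{t-\ell})+\sum_{r\le k<\ell,\ k\text{ dyadic}}\int_{S_{t-2k}}^{S_{t-k}}u'(y)\,dy+\int_{S_{t-r}}^{S_t}u'(y)\,dy. \tag{5.15}$$
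By (5.1) and (5.8),
$$|Eu(S_{t-\ell})|\le\phi(\ell)P(|S_{t-\ell}+\tau\mathcal N-z|\le\lambda)\le C\varepsilon\big(\varrho(\ell)^{-\kappa/2}+\Gamma\ell^{-\delta/2}\big).$$
Also $|E(u'(y)|\mathcal F_{t-k})|\le2\phi(k)e(y)$. By (5.14), the $k$th integral in (5.15) has expectation at most
$$C\varepsilon\varrho(\ell)^{\kappa/32}\big(\varrho(k)^{-\kappa/2}+\Gamma k^{-\delta/2}\big) \tag{5.16}$$
in absolute value.

For the last integral, define $\tilde u$ like $u$, with $S_{(t+r,t+\ell]}$ in place of $B$. Conditioning on $\mathcal F_t$ shows that $\tilde u'$ contributes at most (5.16) with $k=r$. Moreover,
$$|u'(y)-\tilde u'(y)|\le2e(y)(V+EV),\qquad V=\min(1,|S_{(t,t+r]}|/\tau),$$
and $EV\le Cr^{-3/2}$. Split according to whether $|S_{(t-r,t]}|\le r^{(1+\kappa)/2}$. By (5.1), (5.8) and Lemma 5.5,
$$\begin{aligned}E\{(V+EV)1_{O_{t-r,r}(y)}\}&\le C\varepsilon(r^{(\delta+\kappa)/2}+\Gamma)(r^{-3/2}+\phi(r))+C\varepsilon(r^{-\kappa/4}+\Gamma r^{-\delta/2})\\&\le C\varepsilon(r^{-\kappa/4}+\Gamma r^{-\delta/2}).\end{aligned}$$
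Adding these bounds gives
$$|Eu(S_t)|\le C\varepsilon\varrho(\ell)^{\kappa/32}\big(\varrho(\ell)^{-\kappa/16}+\Gamma\ell^{-\delta/8}\big),$$
which is within (5.13).

*The second term.* We have
$$|G(y,b)|\le1(|b|>\lambda)\,P(|y+\tau\mathcal N-z|\le|b|). \tag{5.17}$$
If $\varrho(\ell)\ge\ell^{\delta/8}$, apply Lemma 5.5 with $D=|B|$, $k=\ell$ and $\eta=\kappa/32$. It bounds both $E|G(S_t,B)|$ and $E|G(S_t,B^\circ)|$ as required.

It remains to treat the case $\varrho:=\varrho(\ell)=N/\ell<\ell^{\delta/8}$. Here we use a partition of unity. It expresses that a large value of $B$ comes either from one short interval or from two adjacent intervals which both have large sums.

Bisect $(t,t+\ell]$ repeatedly down to depth $s_0$, where $\ell^{\delta/10}\le2^{s_0}<2\ell^{\delta/10}$. Call the intervals of depth $s_0$ leaves. Put $\mu_s=2^{-s/4}\lambda/32$ and $\chi(y)=\min(1,(2-|y|)_+)$. Give the whole interval the weight $\alpha=1$. If $J$ has depth $s<s_0$, left half $J'$ and right half $J''$, put $\chi_1=\chi(S_{J'}/\mu_s)$, $\chi_2=\chi(S_{J''}/\mu_s)$ and
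$$\alpha_{J'}=\alpha_J\chi_2,\qquad\alpha_{J''}=\alpha_J(1-\chi_2)\chi_1,\qquad\beta_J=\alpha_J(1-\chi_2)(1-\chi_1).$$
These weights are nonnegative, and
$$\sum_{J\text{ a leaf}}\alpha_J+\sum_{J\text{ not a leaf}}\beta_J=1.$$

If $\alpha_J\ne0$, then $|B-S_J|\le2\sum_s\mu_s\le\lambda/2$. So when $|B|>\lambda$ and some leaf has nonzero weight, $|B|\le D:=2\max_{J\text{ a leaf}}|S_J|$. For $\mu\ge\sqrt\ell/4$, (5.2) with $q$ large gives
$$P(D>\mu)\le C\ell\mu^{-p}+C2^{s_0(1-q/2)}(\sqrt\ell/\mu)^q\le C\ell\mu^{-p}.$$
By (5.17) and Lemma 5.5, the leaves contribute within (5.13), both for the original block and for its independent copy.

For the other intervals we use the following consequence of (5.1). Let $\mathbf x=(\xi_1,\dots,\xi_j)$, and let $\mathbf y$ consist of the later variables. Obtain $\mathbf x^{(k)}$ by setting to zero the entries of $\mathbf x$ with index greater than $j+1-k$. For bounded continuous $F$, telescoping gives
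$$|EF(\mathbf x,\mathbf y)-EF(\mathbf x,\mathbf y^\circ)|\le2\sum_{k\le j\text{ dyadic}}\phi(k)\,E\sup_{\mathbf v}|F(\mathbf x^{(k)},\mathbf v)-F(\mathbf x^{(2k)},\mathbf v)|. \tag{5.18}$$
Note also that $\sum_{k\le N\text{ dyadic}}\phi(k)\sqrt k\le C\varepsilon\sqrt N$.

Fix $J$ of depth $s<s_0$, and let $t'=\max J'$. Write $G(S_t,B)\beta_J=F(\mathbf a,\mathbf b,\mathbf c)$, where the three vectors contain the variables with indices in $[1,t]$, $(t,t']$ and $(t',t+\ell]$. We compare $EF(\mathbf a,\mathbf b,\mathbf c)$ with $EF(\mathbf a^\circ,\mathbf b,\mathbf c)$.

The function $F$ vanishes unless both $|S_{J'}|$ and $|S_{J''}|$ exceed $\mu_s$. Setting the variables of an interval $T$ to zero changes $F$ by at most $C2^{s/4}\ell^{-1/2}S_T^*$. Indeed, $G$ is $C/\tau$-Lipschitz, and the Lipschitz constants of the factors of $\beta_J$ sum to at most $C/\mu_s$. By (5.2), $P(S^*_{J'}>\mu_s)$ and $P(S^*_{J''}>\mu_s)$ are at most
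$$\theta_s=\min\big\{1,\ C\ell^{-\delta/2}+C(2^{-s/4}\varrho^{-\kappa/32})^q\big\}.$$

Replace $\mathbf c$ by $\mathbf c^\circ$ in both expectations, using (5.18) at $j=t'$ and holding $\mathbf a^\circ$ fixed in the second. Every difference in (5.18) vanishes unless $S^*_{J'}>\mu_s$. By the Cauchy–Schwarz inequality, each replacement costs at most $C2^{s/4}\varepsilon\varrho^{1/2}\theta_s^{1/2}$.

After $\mathbf c^\circ$ is integrated out, $F$ depends on $\mathbf a$ only through $S_t$, with Lipschitz constant at most $C\theta_s\ell^{-1/2}$. By (5.18) at $j=t$, making $\mathbf a$ and $\mathbf b$ independent costs at most $C\varepsilon\varrho^{1/2}\theta_s$.

For $q$ large, the total over all $J$ that are not leaves is therefore at most
$$C\varepsilon\varrho^{1/2}\sum_{s<s_0}2^{5s/4}\theta_s^{1/2}\le C\varepsilon\varrho^{1/2}(\ell^{-\delta/8}+\varrho^{-1})\le C\varepsilon\varrho^{-1/2}.\qquad\square$$

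*Proof of Theorem 3.3* Let $\ell_0\ge16$ be dyadic. The constants below do not depend on $\ell_0$. Assume first that $N\ge16\ell_0$. Put $\ell_i=2^i\ell_0$ and $t_i=N-\ell_i+\ell_0$, and let $L$ be the largest index with $\ell_L\le N/8$. Define
$$B_i=S_{(t_{i+1},t_i]},\qquad\tau_i^2=\ell_0+\sum_{l<i}EB_l^2,\qquad V_i=S_{t_i}+\tau_i\mathcal N .$$
Then $\ell_i/M\le\tau_i^2\le M\ell_i$. For $i<L$ we pass from $V_i$ to $V_{i+1}$ in two steps. The first replaces $B_i$ by $B_i^\circ$, at the cost (5.13). The second replaces $B_i^\circ$ by a normal variable.

To bound the second step, let $\nu$ be the law of $B_i$ minus $N(0,EB_i^2)$. A function bounded by 1, convolved with $N(0,\tau^2)$, has $[g'']\le C\tau^{-p}$. By (5.4), $\nu*N(0,\tau_i^2)$ therefore has total variation at most $C\ell_i^{-\delta/2}$.

The distribution function of $S_{t_{i+1}}$ is a normal one, with variance of order $N$, plus a remainder bounded by $C\Gamma\varepsilon$. After convolution with $\nu*N(0,\tau_i^2)$, the remainder contributes at most $C\Gamma\varepsilon\ell_i^{-\delta/2}$. By (5.4), the normal part contributes at most $C\ell_iN^{-p/2}$. Summing over $i$ gives
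$$\Delta(V_0,V_L)\le C\varepsilon(1+\Gamma\ell_0^{-\kappa/64}).$$

Since $\tau_L^2\asymp N$, (5.4) gives $\Delta(V_L,\|V_L\|_2\mathcal N)\le C\varepsilon$. By (5.5), $|EV_L^2-ES_N^2|\le\ell_0+CN\varepsilon$. We now use the smoothing inequality [19, Lemma 1], by which
$$\Delta(U,\mathcal N)\le2\Delta(U+s\mathcal N,\mathcal N)+Cs$$
for $s>0$ and $U$ independent of $\mathcal N$. It yields
$$N^{\delta/2}\Delta(S_N/\|S_N\|_2,\mathcal N)\le C_1\big(\sqrt{\ell_0}+\Gamma\ell_0^{-\kappa/64}\big).$$
With $C_1\ge4$, this also holds when $N<16\ell_0$.

Every initial segment $\xi_1,\dots,\xi_j$ satisfies (3.3) with $j$ in place of $N$. Hence $\Gamma\le C_1(\sqrt{\ell_0}+\Gamma\ell_0^{-\kappa/64})$. Choosing $\ell_0$ with $C_1\ell_0^{-\kappa/64}\le1/2$ gives $\Gamma\le2C_1\sqrt{\ell_0}$. □

*Proof of Theorem 3.1* Put $W_i=Y_iK((x-X_i)/h)/f(X_i)$, so that $\widehat m_n(x)=(nh^d)^{-1}\sum_{i\le n}W_i$. As in [5], a change of variables with (2.1) and (2.2) gives
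$$E|W_1|^r\le Ch^d\quad(1\le r\le p),\qquad|\operatorname{Cov}(W_i,W_j)|\le Ch^{2d}\quad(i\ne j). \tag{5.19}$$
Dominated convergence gives $h^{-d}\operatorname{Var}W_1\to\sigma^2(x)>0$.

Let $s(k)$ be the standard deviation of a sum of $k$ consecutive $W_i$, and let $n$ be large. By (5.19), $s^2(k)=kh^d\{\sigma^2(x)+o(1)+O(kh^d)\}$. Thus $s(1)\to0$, while $s(b_0)\ge c$ for $b_0=\lfloor c_0h^{-d}\rfloor$ with a small fixed $c_0\le1$.

Separating two sums by $r$ terms and using the correlation bound, we get
$$|s(2k)-\sqrt2\,s(k)|\le3\varphi^{1/2}(r)s(k)+2s(r),\qquad k,r\ge1. \tag{5.20}$$
In the same way, $s(k)\le2s(l)+2rs(1)$ for $k\le l$, provided $\varphi(r)\le1/16$. Here we use that $\|A+B\|_2\ge\|A\|_2/2$ for centered variables whose correlation is at most $1/2$ in absolute value. It follows that $s(l)\ge c$ and $s(k)\le3s(l)$ whenever $l\ge b_0$ and $k\le l$.

Fix $\alpha\in(0,1/2)$. With $r$ fixed and large, (5.20) gives $2^\alpha\le s(2k)/s(k)\le2$ for all $k\ge b_0$. Hence
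$$s(l)\ge c(l/k)^\alpha s(k),\qquad b_0\le k\le l. \tag{5.21}$$
Taking $\alpha=1/p$ gives $s(l)\ge c(lh^d)^{1/p}$. By Lemma 5.1 and (5.19), every centered sum of $l\ge b_0$ consecutive $W_i$ has $L^p$ norm at most $Cs(l)$.

Now put
$$N=\big\lfloor\min\{nh^d,\ \varphi_\gamma(n)^{-2/\delta}\}\big\rfloor,\qquad b=\lfloor n/N\rfloor,\qquad\kappa=\delta/2-\gamma,$$
where $0^{-2/\delta}=\infty$. Then $N\to\infty$ and $b\ge b_0$. For $1\le k\le N$,
$$\varphi(kb)\le\varphi_\gamma(n)\Big(\frac n{kb}\Big)^\gamma\le2k^{-\delta/2}(N/k)^{-\kappa}. \tag{5.22}$$

Apply (5.20) with $k=2^ib$ and $r=2^{\lfloor i/2\rfloor}b$, where $2^i\le4N$. By (5.21) and (5.22),
$$\Big|\frac{s(2^{i+1}b)}{\sqrt2\,s(2^ib)}-1\Big|\le C2^{-ci}.$$
These ratios are also bounded away from zero, so their partial products are bounded above and below. Therefore $s^2(l)\asymp(l/b)s^2(b)$ for $b\le l\le n$.

Divide $[1,n]$ into $N$ consecutive blocks of length $b$ or $b+1$. Let $\xi_i$ be the centered sum of the $W_j$ over the $i$th block, divided by $s(b)$. Then $\phi(k)\le\varphi((k-1)b)$ for $k\ge2$. So (3.3) holds with $M$ independent of $n$, and Theorem 3.3 gives (3.1).

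If $\varphi(n)=O(n^{-a})$ with $a>\delta/2$, take $N=\lfloor nh^d\rfloor$ and $\kappa=a-\delta/2$, and use $\varphi(kb)\le Ck^{-a}$ in place of (5.22). □

*Proof of Theorem 3.2* Choose $2\le n_1<n_2<\cdots$ so that the numbers $r_k=h_{n_k}$ decrease strictly, $r_1\le1$, and
$$n_{k+1}\ge2n_k,\qquad a_{n_{k+1}}\le a_{n_k}/2,\qquad n_kr_{k+1}^d\le a_{n_k}^2.$$
Put $b_k=(n_kr_k^d)^{1/2}$ and $\epsilon_k=c_1a_{n_k}$, where $0<c_1\le1/4$ is chosen below.

First, we construct the sequence. Attach to each $i\in\mathbb Z$ a point $X_i$ uniform on $[-1/2,1/2]^d$, a color uniform on $\{1,2,3\}$ and, for each $k$, a $k$-mark with probability $1/n_k$. All these choices are independent, and together they form the environment. The $k$-marks cut $\mathbb Z$ into $k$-blocks, each ending at a mark. Say that $i$ has type $k$ if $r_{k+1}/2<\|X_i\|\le r_k/2$. For a $k$-block $J$ and signs $Y_i=\pm1$, put
$$\psi_{k,J}=\prod_{l=1}^3\sin\Big(b_k^{-1}\sum_{i\in J\text{ of type }k\text{ and color }l}Y_i\Big).$$

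Given the environment, let the type-$k$ signs in $J$ have density $1+\epsilon_k\psi_{k,J}$ with respect to fair independent signs. Different pairs $(k,J)$ are independent, and indices without a type receive fair independent signs.

Reversing all signs of one color reverses the sign of $\psi_{k,J}$. Hence these are probability densities. Any two indices miss a color, so any two signs are fair and independent given the environment. The sequence is thus strictly stationary and pairwise independent, $m\equiv0$, and (2.1) and (2.2) hold.

Second, we bound $\varphi(n)$. Let $P^t$ be the law obtained by omitting, for each $k$, the density of the $k$-block containing $t+1$. Under $P^t$, the environment and signs up to time $t$ are independent of those after $t$. Since $\sum\epsilon_k\le1/2$, we have $1/2\le dP/dP^t\le2$.

Take $t=\lfloor n/2\rfloor$. Let $E_k$ be the event that $[1,t]$ or $[t+1,n-1]$ contains no $k$-mark. Then $P(E_k)\le Ce^{-n/(2n_k)}$. Let $A$ depend on the data up to time 0, and let $B$ depend on the data from time $n$ on. Outside $E_k$, the omitted $k$-block lies in $[1,n-1]$, so its density integrates out. Therefore
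$$|P(A\cap B)-P^t(A)P^t(B)|\le2\sum_k\epsilon_kP^t(A\cap E_k)\le16P(A)\sum_k\epsilon_kP(E_k).$$
The last step uses $P^t(A\cap E_k)\le4P^0(A\cap E_k)=4P^0(A)P(E_k)$.

The same inequality with $A$ or $B$ equal to the whole space compares the marginals of $P$ and $P^t$. Combining the three inequalities gives
$$\varphi(n)\le Cc_1\sum_ka_{n_k}e^{-n/(2n_k)}\le Cc_1a_n\Big(2+\sum_{n_k<n}\frac n{n_k}e^{-n/(2n_k)}\Big)\le Cc_1a_n .$$
Fix $c_1$ so that $\varphi(n)\le a_n$.

Third, we bound $\Delta_n$ from below. For large $n$, pairwise independence shows that the standardized estimator is
$$T_n=(nh^d)^{-1/2}\sum_{i\le n}Y_i1(\|X_i\|\le h/2).$$
It takes values in $(nh^d)^{-1/2}\mathbb Z$, so $\Delta_n\ge c(nh^d)^{-1/2}$.

Let $n=n_k$, and let $T'$ be the part of $T_n$ coming from indices of type $k$. Then $P(T'\ne T_n)\le a_n^2$. Put $g(z)=ze^{-z^2/2}=E\{\mathcal N\sin(z\mathcal N)\}$. Since $g$ is odd and has bounded variation, $|Eg(T_n)|\le C\Delta_n$.

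Write $E_*$ for expectation when all signs are fair and independent. The number $\nu$ of $k$-blocks meeting $[1,n]$ satisfies $E2^\nu\le2e$. Expanding the product of their densities, and using $E_*g(T')=0$, we get
$$Eg(T_n)=\epsilon_kE_*\sum_Jg(T')\psi_{k,J}+O(a_n^2), \tag{5.23}$$
where $J$ runs over these blocks.

As $k\to\infty$, the $k$-marks, rescaled by $1/n_k$, converge to a unit Poisson process. Under $E_*$ they are independent of the summands. The summands are bounded by $1/b_k\to0$, and type $k$ has probability $r_k^d(1+o(1))$. By the multivariate central limit theorem and uniform integrability of $\nu$, the expectation on the right of (5.23) converges to
$$E\sum_Jg(G)\prod_{l=1}^3\sin G_l(J),\qquad G=\sum_{l=1}^3G_l([0,1]).$$
Here $J$ runs over the Poisson intervals meeting $[0,1]$. The $G_l(J)$ are increments of three independent Brownian motions with variance $1/3$ per unit time, independent of the Poisson process.

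If $J$ has length $u$ and overlaps $[0,1]$ in length $v>0$, then
$$E\{e^{\mathrm isG_l([0,1])}\sin G_l(J)\}=\mathrm i\,e^{-(s^2+u)/6}\sinh(sv/3).$$
Multiplying over $l$ and using the integral form of $g$, we obtain
$$E\Big\{g(G)\prod_{l=1}^3\sin G_l(J)\Big\}=-E\big\{\mathcal Ne^{-(\mathcal N^2+u)/2}\sinh^3(\mathcal Nv/3)\big\}<0 .$$
The limit is thus nonzero. By (5.23), $\Delta_{n_k}\ge ca_{n_k}$ for large $k$, and (3.2) follows. □

*Proof of Corollary 3.1* Put $\gamma=\delta(1-\beta d)/2<\delta/2$, so that $(nh^d)^{-\delta/2}\asymp n^{-\gamma}$. If $a\ge\gamma$, then $\varphi_\gamma(n)=O(n^{-\gamma})$ and Theorem 3.1 applies. If $a<\gamma$, apply Theorem 3.2 with $a_n=n^{-a}$. Its responses are bounded, so it satisfies Assumption 2.2 for every $\delta$. □

*Proof of Corollary 3.2* The function $m1_{S_f}$ is bounded by (2.1). It therefore differs at $x+u$ from its first-order Taylor polynomial at $x$ by at most $C\|u\|^2$, for all $u$. Assumption 2.3 gives $E\widehat m_n(x)-m(x)=O(h^2)$.

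By (5.21), the ratio of the bias to the standard deviation is $O(h^2(nh^d)^{1-\alpha})$ for every $\alpha<1/2$. In case (i) this tends to zero when $\alpha$ is close to $1/2$. Part (i) now follows from Theorem 3.1.

For (ii), put $t_i=\min\{2^ih^d,\varphi^{1/2}(2^i)\}$. Then $t:=\sum_{i\ge0}t_i\to0$ by dominated convergence. Let $\bar s=\max_{k\le n}s^2(k)/(kh^d)$.

Consider two adjacent sums within $[1,n]$, each of at most $2^l$ terms. Split each into pieces of lengths $1,2,4,\dots$, starting at the common boundary; the last piece may be shorter. By (5.19) and the correlation bound, the $i$th piece on the left and the $j$th piece on the right have covariance at most
$$C(1+\bar s)h^d2^{(i+j)/2}t_{\max(i,j)}$$
in absolute value. The covariance of the two sums is thus at most $C(1+\bar s)h^d\sum_{i\le l}2^it_i$ in absolute value. Repeated bisection gives
$$|s^2(k)-ks^2(1)|\le C(1+\bar s)\,kh^d\,t,\qquad k\le n.$$
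Hence $\bar s$ is bounded for large $n$, and $v_n=s^2(n)/(nh^d)\to\sigma^2(x)$. The stated bound follows by comparing $N(\sqrt{nh^d}[E\widehat m_n(x)-m(x)],v_n)$ with $N(0,\sigma^2(x))$. □
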